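# FROM MIXING TO STEADY-STATE DERIVATIVES IN FINITE DIMENSIONS, WITH A SHARP BOUND FOR NONEXPANSIVE RECURSIONS

Claude

*Autonomous unpublished manuscript*

We ask whether, and how fast, derivatives of finite-horizon performance measures converge to those of the steady state when the derivative process need not regenerate. We consider Markov chains on a countable union of closed convex subsets of $\mathbb R^d$ that are geometrically ergodic at rate $\rho$, uniformly in a parameter on which one transition depends in a Lipschitz way. Perturbations of the state may grow like $\kappa^n$, and may also cause jumps with weighted probability proportional to their size. If $\kappa\rho<1$, we prove that finite-horizon means of Lipschitz costs converge geometrically *in the Lipschitz seminorm* as functions of the parameter. Hence the whole generalized gradient converges, uniformly in the parameter. No contraction, absolute continuity, or convexity of sample paths is needed. For nonexpansive recursions with mixing time $t$, the steady-state sensitivity is $O(dt)$ and derivatives reach accuracy $\delta$ in $O(t(d+\log(t/\delta)))$ steps. The order $dt$ is optimal in both statements. For nonexpansive recursions we also prove convergence, without a rate, under locally uniform ergodicity and a second-moment-type condition on return times. The conclusions can fail when $\kappa\rho=1$, and in infinite dimensions.

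*Key words.* Derivative estimation, steady-state systems, nonsmooth optimization, mixing time, Wasserstein contraction.

**1. Introduction.** A simulation runs for finitely many steps, whereas the quantity to be optimized is often a steady-state mean. Let $\{X_n(\theta)\}$ be a Markov chain with parameter $\theta$, a fixed initial state, and stationary law $\pi_\theta$. For a cost function $f$, put

$$J_n(\theta)=\mathbb E f(X_n(\theta)),\qquad J(\theta)=\pi_\theta f.$$

Perturbation analysis, likelihood ratios and their combinations estimate derivatives of $J_n$ (L'Ecuyer 1990, Glasserman 1991). Ergodicity gives $J_n\to J$, but pointwise convergence does not control derivatives. Moreover, $J$ can have a dense set of kinks even for a single-server queue (Shapiro and Wardi 1994).

Earlier work obtains convergence of derivatives by adding a second mechanism to ergodicity.

- *Regeneration of the derivative.* Glasserman (1993) treats differentiable sample paths. Homem-de-Mello (2001), our starting point, obtains directional derivatives and entire subdifferentials by requiring the sample functions to restart on a neighborhood of the parameter.
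- *Convexity.* Robinson (1995) shows that limits of sample subgradients are steady-state subgradients. This need not recover the whole subdifferential.
- *Absolute continuity.* Rhee and Glynn (2017) give Lyapunov conditions for kernels with differentiable likelihood ratios.
- *Pathwise contraction.* See Flynn (2018). Dong, Light and Tong (2026) bound the finite-horizon bias when products of Jacobians contract on average.

Closest in method is the linear response theory of Hairer and Majda (2010), which rests on a spectral gap in a weighted $C^1$ norm. They derive that gap from a gradient inequality whose leading coefficient can be made arbitrarily small. Devraj, Kontoyiannis and Meyn (2020) obtain a similar gap for chains with smooth transition densities. The Wasserstein bounds of Qu, Blanchet and Glynn (2023) and Del Moral and Gerber (2025) start from a contractive drift or a local contraction condition.

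We show that in finite dimensions no second mechanism is needed, provided that perturbations grow more slowly than the chain mixes. Writing $\operatorname{Lip}$ for the Lipschitz constant, Theorem 4.1 gives

$$\operatorname{Lip}(J-J_n)\le Cr^n\qquad\text{for some } r<1.\tag{1.1}$$

Its hypotheses are uniform geometric ergodicity, a Lipschitz condition in the parameter, and the growth condition just mentioned. Sample paths may be discontinuous, and the kernels need not be continuous in total variation. By (1.1), generalized gradients converge uniformly, and any unbiased estimator of a directional derivative of $J_n$ has geometrically small bias for that of $J$.

For nonexpansive recursions with mixing time $t$, the elementary argument compares two parameters over $n$ steps and then optimizes $n$. It gives a modulus of continuity of order $t\,h\log(1/h)$, which does not bound any derivative. We replace $\log(1/h)$ by the dimension $d$, and show that this order is optimal.

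Section 2 states the assumptions. In §3 we prove the main estimate, which turns mixing in total variation into decay of gradients. Section 4 derives (1.1) and a version for heavy-tailed cycles. Section 5 treats subdifferentials and estimators, §6 gives an application and four counterexamples, and §7 concludes.

**2. Background and basic assumptions.** Fix a norm $|\cdot|$ on $\mathbb R^d$, $d\ge1$. The state space $S$ is a countable disjoint union of nonempty closed convex subsets of $\mathbb R^d$, called *cells*. The label of a cell may record a discrete component, such as a queue length. The parameter set $\Theta$ is a convex subset of Euclidean $\mathbb R^m$, and $P_\theta$ is a Markov kernel on $S$.

Let $V:S\to[1,\infty)$ be convex on each cell, with $\log V$ Lipschitz on the cells with a common constant $\ell$. Typical choices are $V\equiv1$ and $V(x)=e^{a|x|}$. For Borel $f$ define

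$$\|f\|=\sup_x\frac{|f(x)|}{V(x)},\qquad \operatorname{osc}f=\sup_{x,y}\frac{|f(x)-f(y)|}{V(x)+V(y)},\qquad [f]=\sup\frac{|f(x)-f(y)|}{|x-y|\max\{V(x),V(y)\}}.$$

The last supremum is over distinct points of a common cell, and is zero if there are none. Let $\mathcal L=\{f:\|f\|+[f]<\infty\}$.

We have $\operatorname{osc}f=\inf_{a\in\mathbb R}\|f-a\|$, since compact intervals that meet pairwise have a common point (cf. Hairer and Mattingly 2011). Also,

$$[f]\le L\quad\Longleftrightarrow\quad\limsup_{y\to x}\frac{|f(y)-f(x)|}{|y-x|}\le LV(x)\ \text{ for all }x,\tag{2.1}$$

where $y$ stays in the cell of $x$. The forward implication uses continuity of $V$. The reverse one uses convexity of $V$ and the mean value inequality for Dini derivatives along segments.

The assumptions involve an integer $T\ge1$ and constants $K,v\ge1$ and $B,M\ge0$, none of which depends on $\theta$. Put

$$\mathcal N(f)=\max\{[f],\,16B\operatorname{osc}f\}.$$

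ASSUMPTION A1. Each $P_\theta$ has an invariant law $\pi_\theta$ with $\pi_\theta V\le v$. Moreover, $P_\theta^nV\le vV$ for $n\le T$, and

$$\|P_\theta^Tf-\pi_\theta f\|\le\frac{\|f\|}{16K}\qquad\text{whenever }\|f\|<\infty.$$

ASSUMPTION B1. Let $\theta\in\Theta$, $1\le n\le T$ and $x\in S$. For all $y$ close enough to $x$ in its cell, there are random variables $X\sim P_\theta^n(x,\cdot)$ and $Y\sim P_\theta^n(y,\cdot)$ and an event $E$ with the following properties. Outside $E$, the points $X$ and $Y$ lie in one cell and $|X-Y|\le K|x-y|$. On $E$,

$$\mathbb E\big[(V(X)+V(Y))1_E\big]\le BV(x)|x-y|.$$

ASSUMPTION B2. For $f\in\mathcal L$ and $\theta,\theta'\in\Theta$, we have $\|P_{\theta'}f-P_\theta f\|\le M|\theta'-\theta|\,\mathcal N(f)$.

In B1, $K$ bounds the stretching of a perturbation and $B$ bounds the rate of jumps. The constant $B$ may be arbitrarily large. Assumption B2 holds with $M=(2v+1)L$ if $P_\theta(x,\cdot)$ and $P_{\theta'}(x,\cdot)$ admit a similar coupling, with displacement at most $L|\theta'-\theta|$ and jump term at most $LBV(x)|\theta'-\theta|$.

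REMARK 2.1. Suppose that $\sup_\theta\pi_\theta V<\infty$ and $\|P_\theta^nf-\pi_\theta f\|\le C\rho^n\|f\|$ for all $\theta$, $n$ and $f$. This follows from the usual geometric drift and minorization conditions with uniform constants (Hairer and Mattingly 2011), and the minorizing measure may depend on $\theta$. Suppose also that for every $n$ the couplings in B1 exist with constants $C\kappa^n$ and $B_n<\infty$, where $\kappa\ge1$. If

$$\kappa\rho<1,$$

then A1 and B1 hold for all large $T$.

DEFINITION. The system is a *nonexpansive recursion* if $S$ is a single cell and $X_{n+1}=F(X_n,\theta,\xi_{n+1})$, where the $\xi_n$ are iid and

$$|F(x,\theta,\xi)-F(y,\theta',\xi)|\le|x-y|+M|\theta-\theta'|.$$

It has *mixing time at most $t$* if each $P_\theta$ has an invariant law with $|P_\theta^t(x,A)-\pi_\theta(A)|\le1/4$ for all $x$ and all Borel $A$.

Maps built from maxima, minima and the addition of input times are nonexpansive in the sup-norm. A nonexpansive recursion with mixing time at most $t$ satisfies A1, B1 and B2 with

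$$V\equiv1,\qquad K=v=1,\qquad B=0,\qquad T=4t,\qquad \mathcal N(f)=\operatorname{Lip}(f).\tag{2.2}$$

We shall use two classical results. The first is a consequence of the decomposition of the identity in John (1948). On the unit ball of any normed space of dimension at most $d$, there is a finitely supported probability measure $\nu$ such that every linear functional $\varphi$ satisfies

$$\sup_{|u|\le1}\varphi(u)^2\le d\int\varphi(u)^2\,\nu(du).\tag{2.3}$$

The second concerns a Hilbert–Schmidt operator $L$ on a complex Hilbert space. Its regularized determinant $\det_2(I-L)$ equals $1$ at $L=0$ and vanishes exactly when $I-L$ is not invertible. It is holomorphic along holomorphic families of Hilbert–Schmidt operators. Carleman's inequalities state that

$$|{\det}_2(I-L)|\le e^{\|L\|_{HS}^2/2},\qquad |{\det}_2(I-L)|\,\|(I-L)^{-1}\|\le e^{(1+\|L\|_{HS}^2)/2},\tag{2.4}$$

the second whenever the inverse exists. See Dunford and Schwartz (1963, §XI.6) and Simon (2005, Chapter 9).

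**3. Decay of gradients.** Throughout this section $\theta$ is fixed and omitted, and $R=P^T$.

THEOREM 3.1. *There is a universal integer $c$ such that, under Assumptions* A1 *and* B1,

$$\mathcal N(P^nf)\le\Gamma\,2^{-n/T}\mathcal N(f),\qquad \Gamma=2^{c\,dK^2v^2},$$

*for all $f\in\mathcal L$ and $n\ge0$.*

The idea is as follows. Mixing bounds the largest gradient of $Rf$ by a small multiple of the largest gradient of $f$, plus a multiple of its $\pi$-average. In dimension $d$, the averaging term factors through an operator whose squared Hilbert–Schmidt norm is of order $d$. This controls the resolvent away from the zeros of a determinant. Mixing of the function values then shows that those zeros cause no poles.

Deducing quasi-compactness from domination by a fixed measure is a known technique; see Hennion (2007). The factorization below comes from the theory of $2$-summing operators (Pietsch 1987). We need a quantitative form, because the bound must hold uniformly over a family of kernels that need not be continuous in operator norm.

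LEMMA 3.1. *Let $(Z,\mu)$ be a probability space, $\mathcal G$ a vector space of bounded measurable real functions on $Z$, and $Q:\mathcal G\to\mathcal G$ a linear map. Suppose that, for some $s>0$ and all $g\in\mathcal G$,*

(i) $\|Qg\|_\infty\le\frac14\|g\|_\infty+s\|g\|_{L^2(\mu)}$;

(ii) $\sup_n4^n|Q^ng(\zeta)|<\infty$ *for each* $\zeta\in Z$.

*Then $\|Q^ng\|_\infty\le e^{20+365s^2}\,2^{-n}\|g\|_\infty$. Here $\|\cdot\|_\infty$ is the supremum over all of $Z$.*

PROOF. Let $\ell^\infty$ be the space of all bounded functions on $Z$. By the Hahn–Banach theorem, integration against $\mu$ extends to a functional $\bar\mu$ of norm one on $\ell^\infty$. This functional is positive because $\bar\mu(1)=1$. Let $H$ be the Hilbert space obtained from the seminorm $\bar\mu(|g|^2)^{1/2}$, and let $\iota:\ell^\infty\to H$ be the canonical map.

Fix $\zeta\in Z$. The functional $(g,\iota g)\mapsto Qg(\zeta)$ is defined on a subspace of $\ell^\infty\times H$. By (i), it is dominated by the norm $(a,b)\mapsto\frac14\|a\|_\infty+s\|b\|_H$. Extend it to the whole product with the same domination. Doing so for every $\zeta$ gives operators $Q_0:\ell^\infty\to\ell^\infty$ and $W:H\to\ell^\infty$ with

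$$Q=Q_0+W\iota\ \text{ on }\mathcal G,\qquad\|Q_0\|\le\tfrac14,\qquad\|W\|\le s.$$

We now complexify all spaces, which preserves these bounds.

If $A:H\to\ell^\infty$ is bounded and $b_1,\dots,b_k$ are orthonormal, Bessel's inequality gives $\sum_j|Ab_j(\zeta)|^2\le\|A\|^2$ for every $\zeta$. Applying $\bar\mu$, we obtain

$$\|\iota A\|_{HS}\le\|A\|.\tag{3.1}$$

For $|z|<4$ define

$$G(z)=(I-zQ_0)^{-1},\qquad L(z)=z\,\iota G(z)W,\qquad D(z)={\det}_2(I-L(z)).$$

By (3.1), $L$ is holomorphic in the Hilbert–Schmidt norm. Hence $D$ is holomorphic, and $D(0)=1$. For $|z|\le3$ we have $\|G(z)\|\le4$ and $\|L(z)\|_{HS}\le12s$.

Fix $\zeta\in Z$ and $g\in\mathcal G$ with $\|g\|_\infty\le1$. By (ii), the function $w(z)=\sum_nz^nQ^ng(\zeta)$ is holomorphic for $|z|<4$. For small $z$, inverting $I-z(Q_0+W\iota)$ gives

$$w(z)=\Big(G(z)g+zG(z)W(I-L(z))^{-1}\iota G(z)g\Big)(\zeta).$$

The zeros of $D$ are isolated, so this identity persists wherever $D(z)\ne0$.

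Put $\beta=4+73s^2$. By (2.4), on the circle $|z|=3$ we have $|D|\le e^\beta$ and

$$|Dw|\le(4+48\sqrt e\,s)\,e^{72s^2}\le e^\beta.$$

These two bounds give $\log^+|w|\le\beta-\log|D|$ on that circle. By Jensen's formula, the mean of $\log|D|$ over the circle is at least $\log|D(0)|=0$. The mean of $\log^+|w|$ is therefore at most $\beta$.

The function $\log^+|w|$ is subharmonic, and the Poisson kernel of the disc of radius $3$ is at most $5$ at points of modulus $2$. Hence $|w|\le e^{5\beta}$ on $|z|=2$. Cauchy's estimate gives $|Q^ng(\zeta)|\le e^{5\beta}2^{-n}$. □

Call $f\in\mathcal L$ *smooth* if its restriction to each cell extends to a $C^1$ function on the affine hull of that cell. Let $\nabla f(x)$ be the derivative within the hull, and $|\nabla f(x)|$ its dual norm. On a one-point cell the derivative is zero. By (2.1) and continuity, $[f]=\sup|\nabla f|/V$ for smooth $f$.

LEMMA 3.2. *Assume* A1 *and* B1*, and let $f\in\mathcal L$.*

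(a) *For $0\le n\le T$,*

$$\|P^nf\|\le v\|f\|,\qquad [P^nf]\le Kv[f]+B\operatorname{osc}f,\qquad\mathcal N(P^nf)\le2Kv\,\mathcal N(f).$$

(b) *We have $\operatorname{osc}Rf\le\frac1{16}\operatorname{osc}f$. If $f$ is smooth, then*

$$[Rf]\le\tfrac1{16}[f]+B\operatorname{osc}f+K\,\pi|\nabla f|.$$

PROOF. Applying A1 to $f-a$, for constants $a$, gives $\|P^nf\|\le v\|f\|$, $\operatorname{osc}P^nf\le v\operatorname{osc}f$, and the first claim of (b).

For $n\ge1$ take the coupling in B1, with $r=|x-y|$. The event $E$ contributes at most $BV(x)r\operatorname{osc}f$ to $\mathbb E|f(X)-f(Y)|$. Outside $E$,

$$|f(X)-f(Y)|\le Kr[f]\,e^{\ell Kr}V(X).$$

Dividing by $r$, letting $r\to0$ and using (2.1) bounds $[P^nf]$. The bound on $\mathcal N(P^nf)$ follows.

Now let $f$ be smooth and $n=T$. Outside $E$ we also have

$$|f(X)-f(Y)|\le Kr\sup_{|z-X|\le Kr}|\nabla f(z)|,$$

where $z$ ranges over the cell of $X$. The expectation of this supremum depends only on the law of $X$. It tends to $R|\nabla f|(x)$ by dominated convergence. By A1,

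$$R|\nabla f|(x)\le\pi|\nabla f|+\frac{[f]V(x)}{16K}.$$

Since $V\ge1$, (2.1) completes the proof. □

PROOF OF THEOREM 3.1. *Step 1: smoothing.* For each cell $S_i$ choose a random point $Y_i$ with a $C^\infty$ density on the affine hull and compact support in $S_i$. For a one-point cell, let $Y_i$ be that point. For $h\in(0,1)$, let $h_i=h/\max_{\operatorname{supp}Y_i}V$ and

$$U_hf(x)=\mathbb Ef\big((1-h_i)x+h_iY_i\big),\qquad x\in S_i.$$

By convexity, $V((1-h_i)x+h_iY_i)\le V(x)+h\le2V(x)$. Thus $U_h$ increases each of $\|\cdot\|$, $\operatorname{osc}$ and $[\cdot]$ by a factor of at most $2$. Also,

$$|U_hf(x)-f(x)|\le2hV(x)[f]\,\mathbb E|x-Y_i|.\tag{3.2}$$

Differentiating the density shows that $U_hf$ is smooth for $f\in\mathcal L$. Since $U_h$ preserves constants, it also shows that

$$|\nabla U_hf(x)|\le C(h,x)\operatorname{osc}f\tag{3.3}$$

for some finite $C(h,x)$.

Let $Q=U_hR$. Lemma 3.2(b) gives, for smooth $f$,

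$$\operatorname{osc}Qf\le\tfrac18\operatorname{osc}f,\qquad\mathcal N(Qf)\le\tfrac14\mathcal N(f)+2K\,\pi|\nabla f|.\tag{3.4}$$

*Step 2: application of Lemma 3.1.* Let $Z_1$ be the set of pairs $(x,u)$, where $x\in S$ and $u$ is a vector parallel to the cell of $x$ with $|u|\le1$. Let $Z$ be the disjoint union of $Z_1$ and $Z_2=S\times S$. For smooth $f$ define

$$\hat f(x,u)=\frac{\nabla f(x)u}{V(x)}\ \text{ on }Z_1,\qquad\hat f(x,y)=16B\,\frac{f(x)-f(y)}{V(x)+V(y)}\ \text{ on }Z_2.$$

Then $\|\hat f\|_\infty=\mathcal N(f)$. By (3.4), $\hat f=0$ implies $\widehat{Qf}=0$. Hence $Q$ acts linearly on the space $\mathcal G$ of all such $\hat f$.

For each cell choose a measure as in (2.3) on the vectors parallel to it, and write $\nu_x$ for the one attached to the cell of $x$. Define a probability measure, concentrated on $Z_1$, by

$$\mu(dx,du)=\frac{V(x)\pi(dx)}{\pi V}\,\nu_x(du).$$

The Cauchy–Schwarz inequality and (2.3) give $\pi|\nabla f|\le v\sqrt d\,\|\hat f\|_{L^2(\mu)}$. So condition (i) holds with $s=2Kv\sqrt d$. Condition (ii) holds on $Z_2$ because $\operatorname{osc}Q^kf=O(8^{-k})$. It holds on $Z_1$ by (3.3), applied to $RQ^{k-1}f$.

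Lemma 3.1 now gives, for every $f\in\mathcal L$,

$$\mathcal N(Q^kU_hf)\le2e^{20+1460\,dK^2v^2}\,2^{-k}\mathcal N(f).\tag{3.5}$$

The constant does not depend on $h$.

*Step 3: removal of the smoothing.* We claim that $f_{k,h}:=Q^kU_hf$ converges pointwise to $R^kf$ as $h\to0$. For $k=0$ this is (3.2). For fixed $k$, Lemma 3.2(a) bounds $\|f_{k,h}\|$ and $[Rf_{k,h}]$ uniformly in $h$. If the claim holds for $k$, then $Rf_{k,h}\to R^{k+1}f$ pointwise by dominated convergence. By (3.2), $f_{k+1,h}=U_hRf_{k,h}$ has the same limit.

The seminorm $\mathcal N$ is lower semicontinuous under pointwise convergence, so (3.5) holds with $R^kf$ on the left. Write $n=kT+j$ with $0\le j<T$ and apply Lemma 3.2(a). This proves the theorem with the constant $8Kv\,e^{20+1460\,dK^2v^2}$, so $c=2200$ suffices. □

**4. Convergence in the Lipschitz seminorm.** Fix an initial state $x$, so that $J_n(\theta)=P_\theta^nf(x)$.

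THEOREM 4.1. *Suppose that Assumptions* A1, B1 *and* B2 *hold, and let $f\in\mathcal L$. Then*

$$\operatorname{Lip}(J)\le2TvM\Gamma\,\mathcal N(f),\qquad\operatorname{Lip}(J-J_n)\le80\,TvM\Gamma\,\mathcal N(f)\,V(x)\,2^{-n/T}.$$

PROOF. Write $P,\pi$ for the objects at $\theta$ and $\tilde P,\tilde\pi$ for those at $\theta'$. Let $\delta=|\theta'-\theta|$ and $g_j=(\tilde P-P)P^jf$. By B2 and Theorem 3.1,

$$\|g_j\|\le M\delta\,\mathcal N(P^jf)\le b\,2^{-j/T},\qquad b=M\delta\Gamma\mathcal N(f).$$

Iterating A1 gives, at either parameter,

$$\|P^kg-\pi g\|\le2v\,16^{-\lfloor k/T\rfloor}\|g\|\le32v\,16^{-k/T}\|g\|.\tag{4.1}$$

We use the standard telescoping identities

$$J_n(\theta')-J_n(\theta)=\sum_{j<n}\tilde P^{\,n-1-j}g_j(x),\qquad J(\theta')-J(\theta)=\sum_{j\ge0}\tilde\pi g_j.\tag{4.2}$$

The second follows from $\tilde\pi g_j=\tilde\pi P^jf-\tilde\pi P^{j+1}f$ and (4.1). Since $|\tilde\pi g_j|\le v\|g_j\|$ and $\sum_j2^{-j/T}\le2T$, it gives the bound on $\operatorname{Lip}(J)$.

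Next, subtract the two identities and put $k=n-1-j$. The absolute value of the difference is at most

$$32vbV(x)\sum_{k<n}16^{-k/T}2^{-(n-1-k)/T}+vb\sum_{j\ge n}2^{-j/T}\le vbV(x)\,2^{-n/T}\Big(64\sum_{k\ge0}8^{-k/T}+2T\Big).$$

The last sum is at most $8T/7$, so the bracket is less than $80T$. □

COROLLARY 4.1. *For a nonexpansive recursion in $\mathbb R^d$ with mixing time at most $t$, and a bounded $1$-Lipschitz cost $f$,*

$$\operatorname{Lip}(P_\theta^nf)\le\min\{1,2^{cd-n/(4t)}\},$$

$$\operatorname{Lip}(J)\le(4cd+8)\,tM,\qquad\operatorname{Lip}(J-J_n)\le320\,tM\,2^{cd-n/(4t)}.$$

PROOF. Use the constants (2.2). The first bound combines nonexpansiveness with Theorem 3.1. Its sum over $n$ is at most $4cdt+8t$, so the second follows from (4.2). The third is Theorem 4.1. □

In particular, $\operatorname{Lip}(J-J_n)\le\delta M$ once $n\ge4t\,(cd+\log_2(320t/\delta))$. By Kantorovich duality, the first bound says that

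$$W_1\big(P_\theta^n(x,\cdot),P_\theta^n(y,\cdot)\big)\le2^{cd-n/(4t)}|x-y|,$$

where $W_1$ is the Wasserstein distance. The laws thus contract strictly after $O(dt)$ steps, even if no sample path ever reduces an infinitesimal perturbation.

For nonexpansive recursions, geometric ergodicity can be relaxed if we give up the rate.

ASSUMPTION A2. The kernels $P_\theta$ have invariant laws $\pi_\theta$ that form a tight family. There is a nonempty compact set $C_0\subset S$ such that, for every bounded $C\subset S$:

(i) $P_\theta^n(y,\cdot)\to\pi_\theta$ in total variation, uniformly in $\theta\in\Theta$ and $y\in C$;

(ii) $\sum_nn\,b_n(C)<\infty$, where $b_n(C)=\sup_{\theta,\,y\in C}\mathbb P_y(\tau>n)$ and $\tau=\min\{n\ge1:X_n(\theta)\in C_0\}$.

Condition (ii) is a uniform version of $\mathbb E\tau^2<\infty$. It holds if a moment of order greater than two is bounded over $\Theta\times C$.

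THEOREM 4.2. *Consider a nonexpansive recursion satisfying Assumption* A2*, with a fixed initial state $x$. There are finite numbers $\varepsilon_n\to0$ such that $\operatorname{Lip}(J-J_n)\le\varepsilon_n$ for every bounded $1$-Lipschitz $f$.*

PROOF. For a bounded Lipschitz function $g$, let $\lambda g(y)$ be the limit, as $r\downarrow0$, of the Lipschitz constant of $g$ on the ball of radius $r$ about $y$. This function is upper semicontinuous. Nonexpansiveness and bounded convergence give

$$\lambda(Pg)\le P(\lambda g).\tag{4.3}$$

Fix $x_0\in C_0$. Let $O_r$ be the open ball of radius $r$ about $x_0$ in $S$. Let $\Pi_r:S\to\bar O_r$ be the radial retraction, which is $2$-Lipschitz in every norm. Put $\eta=1/20$. All choices below are uniform in $\theta$.

*Step 1: there are arbitrarily large $N$ such that $\lambda(P^Ng)\le\eta\operatorname{Lip}(g)$ on $C_0$ for all $g$.*

Fix $k$ with $2^{4cd-k}\le\eta/2$. Choose $\epsilon\in(0,1/128]$ with $2k\epsilon(1+2^k)\le\eta/2$. Choose $r$ with $C_0\subset O_r$ and $\pi(S\setminus O_r)\le\epsilon$.

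For all large $q$, the kernel $\bar P(y,\cdot)=P^q(\Pi_ry,\cdot)$ satisfies $|\bar P(y,A)-\pi(A)|\le\epsilon$ for all $y$ and $A$. It is then a strict contraction in total variation, so it has an invariant law, which is also within $\epsilon$ of $\pi$. Hence $\bar P$ satisfies A1 and B1 with $V\equiv1$, $T=v=1$, $K=2$ and $B=0$. Theorem 3.1 gives

$$\operatorname{Lip}(\bar P^kg)\le\tfrac\eta2\operatorname{Lip}(g).$$

The random maps that realize $P^{qk}$ and $\bar P^k$ have Lipschitz constants at most $1$ and $2^k$. They coincide near $y\in C_0$ unless the chain started at $y$ is outside $O_r$ at one of the times $q,2q,\dots,(k-1)q$. That event has probability at most $2k\epsilon$. Therefore $\lambda(P^{qk}g-\bar P^kg)(y)\le\frac\eta2\operatorname{Lip}(g)$, and we may take $N=qk$.

*Step 2: summability on $C_0$.*

Choose a new $r$, and then $N$ as in Step 1, so that $P^N(y,S\setminus O_r)\le\eta$ for $y\in C_0$. Split $g$ into $g\circ\Pi_r$ and a remainder that vanishes on $O_r$. The first part has Lipschitz constant at most $2\sup_{\bar O_r}\lambda g$. Apply Step 1 to it and (4.3) to the remainder. For $y\in C_0$ this gives

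$$\lambda(P^Ng)(y)\le4\eta\sup_{\bar O_r}\lambda g+\mathbb E_y\big[\lambda g(X_N);\,X_N\notin O_r\big].\tag{4.4}$$

Put $L_n=\lambda(P^nf)\le1$. Let $a_j$ be the supremum of $L_n(y)$ over $n\ge j$, $y\in C_0$, $\theta\in\Theta$ and all bounded $1$-Lipschitz $f$. By (4.3), the process $L_{n-i}(X_i)$, $0\le i\le n$, is a submartingale. Stopping it at $\tau\wedge j$ yields

$$L_n(y)\le a_j+\mathbb P_y(\tau>j),\qquad n\ge2j,\ y\in S.\tag{4.5}$$

A decomposition at the last visit to $C_0$ up to time $k$ gives

$$\mathbb P_y\big(X_i\notin C_0\text{ for }k<i\le k+j\big)\le b_j(\{y\})+\sum_{i=j}^{j+k-1}b_i(C_0).\tag{4.6}$$

Take $g=P^nf$ with $n\ge2j$ in (4.4), and use (4.5) and (4.6). Since $5\eta=1/4$,

$$a_{2j+N}\le\tfrac14a_j+b_j(\bar O_r)+(N+1)\,b_j(C_0).$$

The sequence $a_j$ is nonincreasing and at most one. So for every $p$,

$$\sum_{j<p}a_j\le N+2\sum_{j<p}a_{2j+N}\le\tfrac12\sum_{j<p}a_j+C,$$

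with $C$ independent of $p$. Thus $\sum_ja_j<\infty$.

*Step 3: conclusion.*

By (4.5) and (4.6), with $j=\lfloor n/2\rfloor$,

$$\sup_k\mathbb E_xL_n(X_k)\le\alpha_n:=a_j+b_j(\{x\})+\sum_{i\ge j}b_i(C_0).$$

Step 2 and A2(ii) give $\sum_n\alpha_n<\infty$.

Use the notation of the first identity in (4.2). We have $|g_j|\le M\delta$ and

$$\tilde P^kg_j(x)=\mathbb E\Big[P^jf\big(F(X_k(\theta'),\theta',\xi_{k+1})\big)-P^jf\big(F(X_k(\theta'),\theta,\xi_{k+1})\big)\Big].$$

The two arguments of $P^jf$ are within $M\delta$ of each other, and within $(k+1)M\delta$ of $X_{k+1}(\theta)$. Hence

$$\limsup_{\theta'\to\theta}|\tilde P^kg_j(x)|/\delta\le M\alpha_j.$$

Let $\omega_k=\sup_{\theta,A}|P_\theta^k(x,A)-\pi_\theta(A)|$, which decreases to zero. For $n'>n\ge p$, split the sums for $J_{n'}$ and $J_n$ in (4.2) at $j=p$. The upper limit of the absolute difference quotients of $J_{n'}-J_n$, at any $\theta$, is then at most

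$$4Mp\,\omega_{n-p}+2M\sum_{j\ge p}\alpha_j.$$

Since $\Theta$ is convex, this bounds $\operatorname{Lip}(J_{n'}-J_n)$. Letting $n'\to\infty$ gives the same bound for $\operatorname{Lip}(J-J_n)$. Its minimum over $p\le n$ tends to zero. □

The bounds in Corollary 4.1 and Theorem 4.2 do not involve $\sup|f|$. By truncation, they extend to unbounded Lipschitz costs, such as waiting times, that are integrable under the laws concerned.

**5. Subdifferentials and their estimation.** Now let $\Theta$ be open. Following Homem-de-Mello (2001), call a Lipschitz function *subdifferentiable* at $\theta$ if its directional derivative there exists and is convex in the direction. Its subdifferential $\partial$ is the compact convex set with that support function. Write $\partial_C$ for Clarke's generalized gradient and $\Delta_H$ for the Hausdorff distance. The Lipschitz seminorm controls all these objects, a fact that Tian and Royset (2026) use for sample averages.

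THEOREM 5.1. *Under the hypotheses of Theorem* 4.1 *or Theorem* 4.2*, put $e_n=\operatorname{Lip}(J-J_n)$, so that $e_n\to0$. At every $\theta\in\Theta$ the following hold.*

(a) $\Delta_H(\partial_CJ(\theta),\partial_CJ_n(\theta))\le e_n$.

(b) *If infinitely many $J_n$ are directionally differentiable at $\theta$, then so is $J$, and for those $n$,*

$$|J'(\theta;u)-J_n'(\theta;u)|\le e_n|u|.$$

*Subdifferentiability and differentiability pass to $J$ in the same way.*

(c) *If all $J_n$ are subdifferentiable at $\theta$, then $\Delta_H(\partial J(\theta),\partial J_n(\theta))\le e_n$. In this case $J$ is differentiable at $\theta$ if and only if $\operatorname{diam}\partial J_n(\theta)\to0$.*

PROOF. The functions $J$ and $J_n$ are Lipschitz. This is part of Theorem 4.1, and in the setting of Theorem 4.2 it follows from $\operatorname{Lip}(J_n)\le nM$.

By Propositions 2.1.2 and 2.3.3 of Clarke (1990), $\partial_CJ\subset\partial_CJ_n+\partial_C(J-J_n)$, and the last set lies in the ball of radius $e_n$. Exchanging $J$ and $J_n$ proves (a).

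The difference quotients of $J$ and $J_n$ in direction $u$ differ by at most $e_n|u|$. So the upper and lower limits of those of $J$ differ by at most $2e_n|u|$ for infinitely many $n$, and must coincide. Convexity and linearity in $u$ are preserved under limits. A Lipschitz function on $\mathbb R^m$ with a linear directional derivative is differentiable. This proves (b).

Part (c) follows because the Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit ball. □

When the sample paths are directionally differentiable, we obtain a finite-sample bound for estimating all directions at once.

COROLLARY 5.1. *In the setting of Corollary* 4.1*, suppose that each $f(X_n(\cdot))$ is almost surely directionally differentiable at $\theta_0$. Let $\bar Y_{n,k}(u)$ be the average of its derivative in direction $u$ over $k$ independent runs. Then $J$ is directionally differentiable at $\theta_0$ and, with a universal constant $c'$,*

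$$\mathbb E\sup_{|u|\le1}\big|\bar Y_{n,k}(u)-J'(\theta_0;u)\big|\le320\,tM\,2^{cd-n/(4t)}+c'nM\sqrt{m/k}.$$

PROOF. The sample function is $nM$-Lipschitz. Its directional derivative therefore has mean $J_n'(\theta_0;u)$, by bounded convergence, and is $nM$-Lipschitz in $u$. By Hoeffding's lemma, the increments of $\bar Y_{n,k}(u)-J_n'(\theta_0;u)$ are sub-Gaussian with scale $nM|u-u'|/\sqrt k$. Dudley's entropy bound on the unit ball (Vershynin 2018, §8.1) gives the second term. Theorem 5.1(b) and Corollary 4.1 give the first. □

If the sample functions are subdifferentiable, the left side is the expected Hausdorff distance between the Minkowski average of their subdifferentials and $\partial J(\theta_0)$.

**6. Examples.**

(1) *Parallel machines with failures and scrap.* Two identical machines work without pause and feed one inspection station. Let $\theta\in(1,2)^2$. A job takes time $\sigma=\theta_1+\xi$ on a machine. The repair time $\xi$ is uniform on $[0,10]$ with probability $p\in(0,1)$, and is zero otherwise. Inspection takes time $\theta_2$. A job is scrapped if its wait would exceed an independent tolerance $\eta$, uniform on $[0,1]$.

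At a completion epoch, let $u$ be the remaining time on the other machine and $w$ the workload at the station. On $S=[0,12]\times[0,3]$ the recursion is

$$u^{\rm new}=|u-\sigma|,\qquad w^{\rm new}=\big(w+\theta_21_{\{w\le\eta\}}-\min(u,\sigma)\big)^+.$$

The sample paths jump as $\theta$ varies. The kernel has an atom that moves with $\theta_1$, so it has no likelihood ratio. An infinitesimal perturbation of $u$ is multiplied by $\pm1$ at each step and never dies out.

To check mixing, note that from any state $u^{\rm new}\in[3,4]$ with probability at least $p/10$. From such a state, a job time in $[u,u+1]$ empties the station. Hence $P_\theta^2(x,\cdot)$ dominates $(p/10)^2$ times the uniform law on $[0,1]\times\{0\}$. So A1 holds with $V\equiv1$, $K=v=1$ and some $T$.

Use the norm $\max\{|u|,|w|,|u-w|\}$. For a fixed admission decision $e\in\{0,1\}$, the recursion is induced, modulo constant vectors, by the following map of $y=(0,u,w)$:

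$$y\mapsto\Big(\min(y_1+\sigma,y_2),\ \max(y_1+\sigma,y_2),\ \max\{y_3+e\theta_2,\min(y_1+\sigma,y_2)\}\Big).$$

This map is monotone and commutes with adding constants, so it is nonexpansive in our norm. Drive two chains, initially at distance $r$, by the same inputs. While their decisions have agreed, the next ones differ with probability at most $r$. Thus B1 holds with $K=1$ and $B=2T$, and B2 holds with $M=2$.

Take $f(u,w)=\min(w,1)$, so that $J$ is the steady-state scrap probability. Condition on the repair times and sum over the $2^n$ decision sequences. This writes $J_n$ as the mean of a finite sum of products of continuous piecewise affine functions of $\theta$, with bounded Lipschitz constants. Hence $J_n$ is directionally differentiable. By Theorems 4.1 and 5.1, $J$ is Lipschitz and directionally differentiable everywhere, and $J_n'\to J'$ geometrically, uniformly in $\theta$.

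(2) *The order $dt$ is optimal.* Fix positive integers $d$ and $t$. Put $r_k=(6d)^{-k}$, $S=\prod_{k=1}^d[0,2r_k]$ with the sup-norm, and $\Theta=[0,r_{d+1}]$. With probability $1/t$ the chain makes the *shift*

$$x_k^{\rm new}=x_{k+1}+\theta+r_kU_k,\qquad k=1,\dots,d,$$

where $x_{d+1}=0$ and the $U_k$ are iid uniform on $[0,1]$. Otherwise $x_k^{\rm new}=\min(x_k+\theta,2r_k)$. This is a nonexpansive recursion with $M=1$.

We have $x_{k+1}+\theta\le r_k/(2d)$. So the law after a shift dominates the uniform law on $\prod_k[r_k/(2d),r_k]$ with weight $(1-1/(2d))^d\ge1/2$. Since $(1-1/(2t))^{3t}<1/4$, the mixing time is at most $3t$.

Start at the origin and let $f(x)=x_1$. At $\theta=0$ the upper bounds $2r_k$ are never reached. The right derivative of $f(X_n)$ there counts the steps back to the $d$th most recent shift, up to a maximum of $n$. Hence $J_n'(0;1)=\mathbb E\min(n,\tau_d)$, where $\tau_d$ is a sum of $d$ independent geometric variables with mean $t$. By Corollary 4.1, $J'(0;1)=dt$. Therefore

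$$\operatorname{Lip}(J)\ge dt,\qquad\operatorname{Lip}(J-J_n)\ge dt-n.$$

(3) *Finite dimension is needed.* Let $r_1=1$ and $r_{k+1}=2^{-k}r_k/6$. The set $S=\prod_{k\ge1}[0,2r_k]$ is compact and convex in the sup-norm. For $\theta\in[0,1]$ put

$$x_k^{\rm new}=x_{k+1}+\min(\theta,r_{k+1})/k+r_kU_k.$$

This recursion is nonexpansive with $M=1$. The argument of (2) gives a minorization with weight $\prod_k(1-2^{-k-1})\ge1/2$, so the mixing time is at most $2$. For $f(x)=x_1$, taking stationary means gives

$$J(\theta)-J(0)=\sum_{k\ge1}\frac{\min(\theta,r_{k+1})}{k}.$$

Thus $J'(0;1)=\infty$.

(4) *The condition $\kappa\rho<1$ is sharp.* Let $S=\Theta=[0,1]$. With probability $1/2$ move to $\theta$, and otherwise move from $x$ to $2\min(x,1-x)$. Then B2 holds, and the conditions of Remark 2.1 hold with $\rho=1/2$ and $\kappa=2$, except that $\kappa\rho=1$. For $f(x)=\min(x,1-x)$,

$$J(\theta)=\sum_{k\ge0}2^{-k-1}\operatorname{dist}(2^k\theta,\mathbb Z).$$

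This is half of the nowhere differentiable function of Takagi (1903), so it is Lipschitz on no interval. The random map has mean Lipschitz constant one. Hence nonexpansiveness in the mean does not suffice for Corollary 4.1 either.

(5) *A single-run time average can fail.* On $[0,1]$, let $X_{n+1}=\operatorname{dist}(X_n+\theta+U_{n+1},2\mathbb Z)$, with the $U_n$ iid uniform on $[0,2]$. The states $X_1,X_2,\dots$ are iid uniform, so $J\equiv1/2$ for $f(x)=x$.

The sample derivatives satisfy $X_{n+1}'=\epsilon_{n+1}(X_n'+1)$, with iid fair signs $\epsilon_n$. Put $s_0=1$ and $s_n=\epsilon_1\cdots\epsilon_n$. Then $X_n'=s_n\sum_{k<n}s_k$, and

$$\frac1N\sum_{n<N}X_n'=\frac12\Big[\frac1N\Big(\sum_{k<N}s_k\Big)^2-1\Big]\ \xrightarrow{\ d\ }\ \frac{Z^2-1}{2},$$

where $Z$ is standard normal. Corollary 5.1 applies to this chain, but the time average of the sample derivatives is inconsistent at every $\theta$. The time-average formula of Homem-de-Mello (2001) therefore does not extend to our setting, which is why Corollary 5.1 uses independent runs.

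**7. Concluding remarks.** Under the assumptions of §2, mixing of the state alone forces the first-order behavior of $J_n$ to converge to that of $J$. For nonexpansive recursions with a finite mixing time, the additional time this takes is of order dimension times mixing time in the worst case.

Our hypotheses must hold uniformly over the parameter set, which may be a small neighborhood of the point of interest. We have not tried to optimize $c$, and its present value is too large for choosing simulation horizons in practice. We also do not know whether the dependence of $\Gamma$ on $K$ and $v$ is optimal, or whether Theorem 4.2 extends to systems with jumps.
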